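# The Lowest-Rank Solutions to Z-Transformation Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feasible complementarity problem with a Z-matrix or a Z-tensor has a least solution, so a sparsest solution is found by minimizing a linear function. This paper examines the same principle over the semidefinite cone, where sparsity becomes rank. We consider the two classical Z-transformations, those of Lyapunov and Stein, under the stability condition that guarantees a solution for every right-hand side. For each of them, finding any approximate solution is PPAD-complete, and deciding whether some solution has at most a given rank is complete for the existential theory of the reals. Every nonempty compact semialgebraic set is a linear image of a set of lowest-rank solutions. For general stable Z-transformations, the lowest rank is hard to approximate within a factor $n^{1-\gamma}$, and PPAD-completeness already holds over products of three-dimensional second-order cones.

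## 1 Introduction

Sparse optimization relies on exact relaxation. The $\ell_0$ norm of a vector, or the rank of a matrix, is replaced by a convex surrogate, and a condition on the data ensures that an optimal solution is recovered [21]. The usual conditions, such as restricted isometry, are difficult to check. Complementarity problems offer an alternative that can be read from the signs of the data. Luo, Qi and Xiu [14] considered
$$(TCP)\qquad x\ge0,\quad \mathcal Ax^{m-1}-b\ge0,\quad \langle x,\mathcal Ax^{m-1}-b\rangle=0$$
with a Z-tensor $\mathcal A$. By least element theory [6, 24], a nonempty feasible set has a least element, and this element is a sparsest solution. For $b\ge0$ they showed that it minimizes $e^Tx$ over the nonnegative solutions of $\mathcal Ax^{m-1}=b$. For Z-matrices, the least element can be computed in polynomial time for every $b$ [4].

Their analysis starts from an implication that characterizes Z-matrices: $\langle Ax,y\rangle\le0$ whenever $x,y\ge0$ are orthogonal. This implication makes sense on every self-dual cone and defines the Z-transformations of Gowda and Tao [11]. On the semidefinite cone, the sparsest solution problem becomes
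$$(P_0)\qquad \min\ \operatorname{rank}X\quad\text{s.t.}\quad X\succeq0,\quad L(X)-B\succeq0,\quad\langle X,L(X)-B\rangle=0.$$
Its constraints form the semidefinite linear complementarity problem $SDLCP(L,B)$. The basic Z-transformations are the Lyapunov and Stein transformations
$$L_A(X)=AX+XA^T,\qquad S_A(X)=X-AXA^T.$$

Much of the Z-matrix theory is known to carry over. A Z-transformation gives a solvable problem for every $B$ exactly when it is positive stable [11]. Gowda and Song [10] and Gowda and Parthasarathy [9] proved that stable Lyapunov and Stein transformations also have the P-property, the semidefinite analogue of being a P-matrix. Solvability questions of this kind continue to be studied [20, 23].

There are also algorithms in two cases. When $B\succeq0$, trace minimization yields a lowest-rank point; results of this type are due to Mesbahi and Papavassilopoulos [16], Parrilo and Khatri [19], and Luo, Tao and Xiu [15]. When $L$ is monotone, interior-point methods apply [13]. For Z-matrices neither assumption is needed. Does the Z-property, together with stability, make $(P_0)$ tractable for every $B$? Does it at least allow one solution to be found efficiently? General rank minimization is known to be $\exists\mathbb R$-complete [2], but to our knowledge both questions have been open even for $L_A$ and $S_A$.

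In this paper we determine the complexity of both problems. For stable Lyapunov transformations, and for stable Stein transformations, finding an approximate solution is PPAD-complete (Theorem 3), and the decision version of $(P_0)$ is $\exists\mathbb R$-complete (Theorem 5 and Corollary 1). Thus the first problem is equivalent to computing a Nash equilibrium of a bimatrix game. The second is equivalent to deciding an arbitrary system of real polynomial equations. By comparison, the P-matrix linear complementarity problem lies in the subclass CLS of PPAD [7].

The first result rests on a structural fact. A principal submatrix of an inverse M-matrix is again an inverse M-matrix. A principal block of $L_A^{-1}$ or $S_A^{-1}$, however, can be the identity plus any completely positive map. The second result comes from an exact encoding of quadratic equations in the solutions of lowest rank.

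Section 2 recalls Z-transformations and proves the structural fact. Section 3 treats the computation of one solution. Section 4 treats lowest-rank solutions and exact relaxation, and Section 5 concludes.

We write $\mathbb S^n$ for the real symmetric $n\times n$ matrices, with $\langle X,Y\rangle=\operatorname{tr}XY$. The symbol $\|\cdot\|$ denotes the Euclidean norm, the Frobenius norm, or the induced norm of a transformation on $\mathbb S^n$. The spectral norm is $\|\cdot\|_2$. The projection of $Z$ onto the semidefinite cone is $Z_+$, and $Z_-=Z_+-Z$. For vectors, $z_+$ is taken entrywise. The all-one vector is $e$, and $e_i$ is a coordinate vector. In complexity statements all data, including tolerances, are rational and written in binary.

## 2 Z-Transformations and Completely Positive Maps

We first collect the known properties of Z-transformations that are needed, and then describe the principal blocks of their inverses.

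**Definition 1** ([11]). A linear map $L:\mathbb S^n\to\mathbb S^n$ is a *Z-transformation* if
$$X\succeq0,\ Y\succeq0,\ \langle X,Y\rangle=0\ \Longrightarrow\ \langle L(X),Y\rangle\le0.$$
We call $L$ *stable* if all its eigenvalues have positive real parts.

Orthogonal positive semidefinite matrices satisfy $XY=0$, so $L_A$ and $S_A$ are Z-transformations for every $A$. The transformation $L_A$ is stable when the eigenvalues of $A$ have positive real parts, and $S_A$ is stable when they lie in the open unit disk. Subtracting a map that preserves the semidefinite cone keeps the Z-property.

**Proposition 1** ([11, 22]). *If $L$ is a Z-transformation, then $\exp(-tL)$ preserves the semidefinite cone for all $t\ge0$. If $L$ is also stable, then $L^{-1}=\int_0^\infty\exp(-tL)\,dt$ preserves the cone, and $SDLCP(L,B)$ has a solution for every $B$.*

**Lemma 1.** *If $L$ is a stable Z-transformation and $Y\succeq0$, then*
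$$\langle L^{-1}(Y),Y\rangle\ge\frac{\|Y\|^2}{3\|L\|}.$$

**Proof.** The number $\langle\exp(-tL)Y,Y\rangle$ is nonnegative for all $t\ge0$. It is also at least $(2-\exp(t\|L\|))\|Y\|^2$. Integrate this bound over $0\le t\le\ln2/\|L\|$ and use $2\ln2-1>1/3$. ∎

**Lemma 2.** *If $X,Y\succeq0$ and $Z=X-Y$, then $\|X-Z_+\|^2=\|Y-Z_-\|^2\le\langle X,Y\rangle$.*

**Proof.** The matrices $X-Z_+$ and $Y-Z_-$ are equal. Their inner product is $\langle X,Y\rangle-\langle X,Z_-\rangle-\langle Z_+,Y\rangle$. ∎

These statements remain valid on spaces of block diagonal symmetric matrices.

**Definition 2.** A map $\Phi:\mathbb S^p\to\mathbb S^p$ is *completely positive* if $\Phi(W)=\sum_{k=1}^{\ell}C_kWC_k^T$ for some $C_1,\dots,C_\ell\in\mathbb R^{p\times p}$.

The next proof uses the shift and the Schwarz tridiagonal form, two standard realizations from linear systems theory [12].

**Theorem 1.** *Let $\Phi$ be as in Definition 2, let $n=(\ell+1)p$, and let $J\in\mathbb R^{n\times p}$ consist of the first $p$ columns of the identity. There is a stable Lyapunov transformation $L$, and also a stable Stein transformation $L$, such that*
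$$J^TL^{-1}(JWJ^T)J=W+\Phi(W)\qquad\text{for all }W\in\mathbb S^p.\tag{2.1}$$
*For rational $C_k$, both can be computed in polynomial time.*

**Proof.** Let $U$ be the shift on $\mathbb R^{\ell+1}$, with $Ue_k=e_{k+1}$ for $k\le\ell$ and $Ue_{\ell+1}=0$.

In the Stein case put $\Sigma=U$. This matrix is nilpotent, and $I-\Sigma\Sigma^T=e_1e_1^T$.

In the Lyapunov case put $\Sigma=\frac12e_1e_1^T+U-U^T$, so that $\Sigma+\Sigma^T=e_1e_1^T$. An eigenpair $(\lambda,z)$ satisfies $2\operatorname{Re}\lambda\,\|z\|^2=|z_1|^2$. Since $\Sigma$ is tridiagonal with nonzero superdiagonal, $z_1=0$ would force $z=0$. Hence $\operatorname{Re}\lambda>0$.

Let $T$ be the $n\times n$ identity with its first block row replaced by $(I,C_1,\dots,C_\ell)$. Then $T$ is invertible and $TJ=J$. Put $A=T(\Sigma\otimes I_p)T^{-1}$, and let $L$ be $S_A$ or $L_A$, according to the case. Then $L$ is stable, and
$$L\big(T(I\otimes W)T^T\big)=T(e_1e_1^T\otimes W)T^T=JWJ^T.$$
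The leading block of $T(I\otimes W)T^T$ is $W+\Phi(W)$. ∎

## 3 Z-Transformation Complementarity Problems

We now consider the problem of finding one solution of
$$(SDLCP(L,B))\qquad X\succeq0,\quad Y:=L(X)-B\succeq0,\quad\langle X,Y\rangle=0.$$
A matrix $X$ is *feasible* if it satisfies the first two conditions. Solutions can be irrational, so we use the usual stopping criterion of interior-point methods.

**Definition 3.** An *$\varepsilon$-solution* is a rational feasible $X$ with $\langle X,Y\rangle\le\varepsilon$.

For comparison we record the known easy case. Its proof is the argument used for tensors in [14].

**Proposition 2.** *Let $L$ be a stable Z-transformation and $B\succeq0$. Then $L^{-1}(B)$ is the unique solution of $SDLCP(L,B)$, and it minimizes both trace and rank over the feasible set.*

**Proof.** A solution satisfies $\|Y\|^2=\langle L(X),Y\rangle-\langle B,Y\rangle\le0$, so $Y=0$. Every feasible $X$ satisfies $X=L^{-1}(B)+L^{-1}(Y)\succeq L^{-1}(B)\succeq0$. ∎

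For general $B$ there is the following upper bound.

**Proposition 3.** *Finding an $\varepsilon$-solution for a stable Z-transformation is in PPAD.*

**Proof.** Choose a rational $R>3\|L\|(1+\|L^{-1}(B)\|)$ of polynomial bit size. Let $\mathcal C=\{Y\succeq0:\|Y\|\le R\}$, and let $\Gamma(Y)$ be the projection of $Y-L^{-1}(Y+B)$ onto $\mathcal C$.

The projection of $Z$ onto $\mathcal C$ is $Z_+/\max\{1,\|Z_+\|/R\}$, so $\Gamma$ can be evaluated to any accuracy in polynomial time. It maps the cube $\{Y:|y_{ij}|\le R\}$ into itself and has Lipschitz constant $1+\|L^{-1}\|$. For such maps, finding $Y$ with $\|\Gamma(Y)-Y\|\le\delta$ is in PPAD: apply [17] or [8] to a piecewise linear interpolation on a fine grid.

Given such a $Y$, put $Y'=\Gamma(Y)$ and $X'=Y'-Y+L^{-1}(Y+B)$. Then
$$X'=L^{-1}(Y'+B)+E,\qquad\|E\|\le\delta':=(1+\|L^{-1}\|)\delta,$$
and we may assume $\delta'\le1$. The projection inequality says that $\langle X',W-Y'\rangle\ge0$ for all $W\in\mathcal C$. Taking $W=0$ and using Lemma 1 gives $\|Y'\|<R$. The norm constraint is therefore inactive, so $X'\succeq0$ and $\langle X',Y'\rangle=0$.

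Put $\tau=\|L(I)\|\delta'$ and compute a rational $\tilde Y$ with $\tau I\preceq\tilde Y-Y'\preceq2\tau I$. Since $L(I)\preceq\|L(I)\|I$, we have $\|L(I)\|L^{-1}(I)\succeq I$. Hence
$$\tilde X:=L^{-1}(\tilde Y+B)\succeq X'-E+\delta'I\succeq0.$$
Thus $\tilde X$ is rational and feasible. Moreover $\langle\tilde X,\tilde Y\rangle\le C\delta$, with a computable $C$ of polynomial bit size that is independent of $\delta$. It suffices to take $\delta\le\varepsilon/C$. ∎

For the lower bound, we choose $B$ so that the slack $Y$ is almost confined to the block described in Theorem 1.

**Theorem 2.** *Let rational $C_1,\dots,C_\ell$, $Q\in\mathbb S^p$ and $\delta>0$ be given, and let $L$ be either transformation of Theorem 1. One can compute $B$ and $\varepsilon>0$ in polynomial time such that, for every $\varepsilon$-solution of $SDLCP(L,B)$, the block $W=J^TYJ$ satisfies*
$$\|W-(Q-\Phi(W))_+\|\le\delta.$$

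**Proof.** Partition matrices into blocks of sizes $p$ and $n-p$. For $\varepsilon\le1$ and $\Lambda>0$ to be chosen, put
$$\hat Q=\operatorname{diag}(-Q,\Lambda I),\qquad B=L(\hat Q).$$
An $\varepsilon$-solution has $X=L^{-1}(Y)+\hat Q$, and hence
$$\langle L^{-1}(Y),Y\rangle-\langle Q,W\rangle+\Lambda\operatorname{tr}Y_{22}\le\varepsilon.\tag{3.1}$$
By Lemma 1,
$$\|Y\|\le\rho:=1+3\|L\|(1+\|Q\|),\qquad\Lambda\operatorname{tr}Y_{22}\le1+\rho\|Q\|.$$
Note that $\rho$ does not depend on $\Lambda$ or $\varepsilon$.

Let $\Delta=Y-JWJ^T$. The inequalities $y_{ij}^2\le y_{ii}y_{jj}$ give
$$\|\Delta\|^2\le2\operatorname{tr}Y\operatorname{tr}Y_{22}\le\frac{2n\rho(1+\rho\|Q\|)}{\Lambda}.$$
Choose $\Lambda$ so that the last expression is at most $\varepsilon^2$. By (2.1),
$$X_{11}=W+\Phi(W)-Q+E,\qquad\|E\|\le\|L^{-1}\|\varepsilon.$$
By (3.1),
$$\langle X_{11},W\rangle=\langle L^{-1}(Y),Y-\Delta\rangle-\langle Q,W\rangle\le(1+\rho\|L^{-1}\|)\varepsilon.$$
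Apply Lemma 2 to the positive semidefinite matrices $W$ and $X_{11}$. Since $Z\mapsto Z_+$ is nonexpansive,
$$\|W-(Q-\Phi(W))_+\|\le\sqrt{(1+\rho\|L^{-1}\|)\varepsilon}+\|L^{-1}\|\varepsilon.$$
This is at most $\delta$ for an $\varepsilon$ of polynomial bit size, and then $\Lambda$ has polynomial bit size too. ∎

Consider a symmetric two-player game with cost matrix $M\in[1,2]^{p\times p}$. A probability vector $x$ is an *$\eta$-equilibrium* if $x^TMx\le\min_i(Mx)_i+\eta$. Finding one is PPAD-complete, by the theorem of Chen, Deng and Teng [5] and the standard symmetrization of bimatrix games [18]. We use its usual complementarity formulation.

**Lemma 3.** *Let $N=M-I$ and $0<\delta\le1/2$. If $w\ge0$ and $\|w-(e-Nw)_+\|_\infty\le\delta$, then $w/e^Tw$ is an $8(p+1)\delta$-equilibrium.*

**Proof.** We have $w-(e-Nw)_+=\min\{w,Mw-e\}$. Thus every $i$ satisfies $(Mw)_i\ge1-\delta$, and also $w_i\le\delta$ or $(Mw)_i\le1+\delta$. In particular $s=e^Tw\ge1/4$. For $x=w/s$ we obtain
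$$\min_i(Mx)_i\ge\frac{1-\delta}{s},\qquad x^TMx\le\frac{1+\delta+2p\delta}{s}.$$
The difference is at most $8(p+1)\delta$. ∎

**Theorem 3.** *Finding an $\varepsilon$-solution of $SDLCP(L,B)$ is PPAD-complete for stable Lyapunov transformations. It is also PPAD-complete for Stein transformations with a nilpotent matrix $A$.*

**Proof.** Membership is Proposition 3. For hardness, let $M$ and $\eta$ be given. Change each entry of $M$ by at most $\eta/4$, staying in $[1,2]$, so that the entries of $N=M-I\ge0$ are squares $c_{ij}^2$ of rationals. An $\eta/2$-equilibrium of the new game is an $\eta$-equilibrium of the original one.

The $p^2$ matrices $c_{ij}e_ie_j^T$ define the completely positive map
$$\Phi(W)=\operatorname{diag}(Nw),\qquad w=(W_{11},\dots,W_{pp})^T.$$
Apply Theorem 2 with $Q=I$ and $\delta=\min\{1/2,\eta/(16(p+1))\}$. For every $\varepsilon$-solution, the diagonal $w$ of $W$ satisfies the hypothesis of Lemma 3. ∎

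Large semidefinite blocks are not needed if general Z-transformations are allowed. Recall that the cone of positive semidefinite $2\times2$ matrices is isometric to the three-dimensional second-order cone.

**Theorem 4.** *Over products of three-dimensional second-order cones, finding an $\varepsilon$-solution for a stable Z-transformation is PPAD-complete. This holds even for $L=\mathrm{id}-\Phi$, where $\Phi$ preserves the cone and $\Phi^2=0$.*

**Proof.** The proof of Proposition 3 applies to block diagonal matrices. For hardness, take $N$ and $\delta$ as in Lemma 3, and let $\Lambda=20/\delta$ and $\varepsilon=\Lambda^{-6}$. For $X=(X_1,\dots,X_p)\in(\mathbb S^2)^p$, define
$$\Phi(X)_i=\Lambda^2\sum_jN_{ij}(X_j)_{22}\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad B_i=\begin{pmatrix}-1-\Lambda^3(Ne)_i&1\\1&\Lambda\end{pmatrix}.$$
Then $\Phi$ preserves the cone and $\Phi^2=0$, so $L$ is a stable Z-transformation.

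Given an $\varepsilon$-solution, put $w_i=\Lambda^2(Y_i)_{22}\ge0$. Since $(X_j)_{22}=\Lambda+(Y_j)_{22}$,
$$Z_i:=X_i-Y_i=\begin{pmatrix}s_i&1\\1&\Lambda\end{pmatrix},\qquad s_i=(Nw)_i-1\ge-1.$$
Fix $i$ and let $\mu=\max\{0,-\lambda_{\min}(Z_i)\}$. If $\mu>0$, then $\mu=-s_i+1/(\Lambda+\mu)$, and the corresponding eigenvector is $(\Lambda+\mu,-1)^T$. If $\mu=0$, then $s_i>0$. In both cases,
$$|\mu-(-s_i)_+|\le\frac1\Lambda,\qquad\mu\le2,\qquad((Z_i)_-)_{22}=\frac{\mu}{1+(\Lambda+\mu)^2}.$$
It follows that $|\Lambda^2((Z_i)_-)_{22}-\mu|\le18/\Lambda$. Lemma 2 now gives
$$|w_i-(1-(Nw)_i)_+|\le\frac{19}\Lambda+\Lambda^2\sqrt\varepsilon=\delta,$$
and Lemma 3 applies. ∎

## 4 Lowest-Rank Solutions and Exact Relaxation

Rank is not preserved by small errors, so $(P_0)$ requires an exact construction. Let $f_1,\dots,f_m$ be polynomials of degree at most two on $\mathbb R^d$, and put
$$\mathcal V=\{v\in\mathbb R^d:\|v\|=1,\ f_1(v)=\dots=f_m(v)=0\}.$$
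We first encode $\mathcal V$ in a single quadratic form.

Let $r=m+2$, $\mathcal H=(\mathbb R^{d+1})^r$ and $u(v)=\frac15(4,3v)\in\mathbb R^{d+1}$. Every function of $(v,v')$ that is affine in each argument can be written as $u(v)^TCu(v')$ for a suitable matrix $C$. Choose such functions $g_j$ with $g_j(v,v)=f_j(v)$. Define a symmetric block matrix $\Omega$ on $\mathcal H$ by
$$\begin{aligned}
\Omega_{jj}&=\operatorname{diag}(9,-16I_d),&&1\le j\le r,\\
u(v)^T\Omega_{j,j+1}u(v')&=\kappa\,g_j(v,v'),&&1\le j\le m,\\
u(v)^T\Omega_{jr}u(v')&=\kappa\,(1-v^Tv'),&&1\le j\le m+1.
\end{aligned}$$
The other blocks above the diagonal are zero. The constant $\kappa>0$ is chosen so that the off-diagonal part of $\Omega$ has spectral norm at most one.

Let $\mathcal H_+$ be the $r$-dimensional subspace spanned by the first coordinate vectors of the blocks. For a unit vector $v$, let $P(v)=I_r\otimes u(v)u(v)^T$. This is an orthogonal projection of rank $r$.

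**Lemma 4.** *The matrix $\Omega$ has the following properties.*

*(i) $x^T\Omega x\ge8\|x\|^2$ for $x\in\mathcal H_+$.*

*(ii) $x^T\Omega x\le-6\|x\|^2$ for $x\in\ker P(v)$ and $\|v\|=1$.*

*(iii) The block diagonal orthogonal projections $P$ of rank at least $r$ with $P\Omega P=0$ are exactly the matrices $P(v)$, $v\in\mathcal V$.*

**Proof.** Part (i) follows from the choice of $\kappa$.

For (ii), the space $u(v)^\perp$ has an orthonormal basis consisting of $\frac15(3,-4v)$ and vectors $(0,z)$ with $z\perp v$. In this basis the form $\Omega_{jj}$ is diagonal, with entries $-7$ and $-16$. The off-diagonal blocks add at most $\|x\|^2$.

For (iii), the form $9t^2-16\|z\|^2$ vanishes on the range of each diagonal block of $P$. Such a range contains no nonzero vector $(0,z)$, so it has dimension at most one. By the rank assumption all $r$ ranges are lines, spanned by vectors $u(v_j)$ with $\|v_j\|=1$. The blocks $\Omega_{jr}$ force $v_j=v_r$ for all $j$. The blocks $\Omega_{j,j+1}$ then force $f_j(v_r)=0$. The converse follows by substitution. ∎

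**Theorem 5.** *Given $f_1,\dots,f_m$, there are a Lyapunov transformation $L=L_A$ with $(A-I)^3=0$ and a matrix $B$, of order $n=3r(d+1)$, such that:*

*(i) every feasible matrix of $SDLCP(L,B)$ has rank at least $r$;*

*(ii) the set of solutions of rank $r$ is the image of $\mathcal V$ under a quadratic map $v\mapsto X(v)$ that has a linear left inverse.*

*The same holds for a Stein transformation $L=S_A$ with $A^3=0$. For rational data, $A$ and $B$ can be computed in polynomial time.*

**Proof.** We work on $\mathcal H\oplus\mathcal H\oplus\mathcal H$, and $J$ now denotes the inclusion of the first summand. Put $\theta=10^{-3}$. Let $D$ act on the $j$th block of $\mathcal H$ as multiplication by $1+\theta j/r$. These numbers are distinct, so a matrix commutes with $D$ exactly when it is block diagonal. Also $I\preceq D^2\preceq(1+3\theta)I$. Let
$$B_0=\begin{pmatrix}\Omega&I&0\\I&-I&0\\0&0&0\end{pmatrix},\qquad\|B_0\|_2\le18.$$

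We prescribe a scalar $\sigma$, the matrix $B$, the first block column $AJ$, and the map $X(v)$ as follows.

| | $\sigma$ | $B$ | $AJ$ | $X(v)$ |
|---|---|---|---|---|
| Lyapunov | $1$ | $B_0$ | $BJD^{-1}$ | $JDP(v)J^T$ |
| Stein | $0$ | $\theta B_0-J(D^2-I)J^T$ | $(I-B)JD^{-1}$ | $JP(v)J^T$ |

In both cases $A_{21}$ is invertible and $A_{31}=0$. With $F=A_{11}-\sigma I$, complete $A$ by
$$A=\sigma I+\begin{pmatrix}F&-F^2A_{21}^{-1}&0\\A_{21}&-A_{21}FA_{21}^{-1}&0\\0&I&0\end{pmatrix}.$$
The leading $2\times2$ block part of the last matrix equals $\binom{F}{A_{21}}(I,\,-FA_{21}^{-1})$, whose square is zero. Hence $(A-\sigma I)^3=0$, and $L$ is stable. The first row of $X(v)$ contains a fixed nonzero multiple of $v$, which gives the linear left inverse.

*Step 1. A feasible $X$ has rank at least $r$, and in case of equality $X=JX_1J^T$ for some $X_1$.*

For $k\in\ker X$,
$$k^TYk=\begin{cases}-k^TBk&\text{(Lyapunov)},\\-k^TBk-\|X^{1/2}A^Tk\|^2&\text{(Stein)}.\end{cases}\tag{4.1}$$
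Since $Y\succeq0$, we get $k^TBk\le0$. Moreover,
$$Xk=0,\ Bk=0\ \Longrightarrow\ XA^Tk=0.\tag{4.2}$$
In the Stein case this follows directly from (4.1). In the Lyapunov case, $k^TYk=0$ gives $0=Yk=XA^Tk$.

Let $\mathcal U=\mathcal H_+\oplus0\oplus\mathcal H$. By Lemma 4(i), a vector $k=(x,0,z)\in\mathcal U$ has $k^TBk>0$ unless $x=0$. Hence $\mathcal U\cap\ker X$ lies in the third summand. On the other hand,
$$\dim(\mathcal U\cap\ker X)\ge r+\dim\mathcal H-\operatorname{rank}X.$$
So $\operatorname{rank}X\ge r$, and in case of equality the whole third summand lies in $\ker X$. Since $A^T(0,0,z)=(0,z,\sigma z)$, (4.2) then shows that the second summand also lies in $\ker X$.

*Step 2. A solution of the form $X=JX_1J^T$ equals $X(v)$ for some $v\in\mathcal V$.*

Complementarity means $YJX_1=0$. In the Lyapunov case,
$$YJX_1=BJ\,(D^{-1}X_1^2-X_1)+JX_1D^{-1}\Omega X_1.\tag{4.3}$$
The second block row gives $X_1^2=DX_1$. Thus $DX_1$ is symmetric, so $X_1$ commutes with $D$. It follows that $X_1=DP$ for a block diagonal orthogonal projection $P$. The first block row then gives $P\Omega P=0$.

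In the Stein case put $G=I-B$, so that $G_{11}=D^2-\theta\Omega$ and $G_{21}=-\theta I$. Then
$$YJX_1=J\,(X_1^2-X_1)+GJ\,(X_1-D^{-1}X_1D^{-1}G_{11}X_1).\tag{4.4}$$
The second block row shows that the last bracket vanishes. Hence $X_1=P$ is an orthogonal projection, and $DP=PD^{-1}G_{11}P$. This implies $DP=PDP$, so $P$ commutes with $D$. Therefore
$$D^2P=PG_{11}P=D^2P-\theta P\Omega P,$$
and again $P\Omega P=0$.

In both cases $\operatorname{rank}P\ge r$ by Step 1, and Lemma 4(iii) applies.

*Step 3. For $v\in\mathcal V$, the matrix $X=X(v)$ is a solution.*

Formulas (4.3) and (4.4) give $YX=0$. It remains to show that $k^TYk\ge0$ for $k=(x,y,z)\in\ker X$, that is, whenever $P(v)x=0$. Put $\nu^2=\|x\|^2+\|y\|^2$. By Lemma 4(ii),
$$-k^TB_0k\ge6\|x\|^2-2x^Ty+\|y\|^2\ge\nu^2/2.$$
By (4.1), this settles the Lyapunov case.

In the Stein case, $-k^TBk\ge\theta\nu^2/2$. Since $P(v)Dx=0$,
$$\|X^{1/2}A^Tk\|=\|P(v)D^{-1}(D^2x-\theta J^TB_0k)\|\le18\theta\nu.$$
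Hence $k^TYk\ge(\theta/2-324\theta^2)\nu^2\ge0$. The three steps prove (i) and (ii). ∎

**Corollary 1.** *Deciding whether $SDLCP(L,B)$ has a solution of rank at most a given $r$ is $\exists\mathbb R$-complete, and hence NP-hard. This holds for stable Lyapunov transformations and for stable Stein transformations.*

**Proof.** The question asks for $V\in\mathbb R^{n\times r}$ and $W\in\mathbb R^{n\times n}$ with $L(VV^T)-B=WW^T$ and $V^TW=0$. It is therefore in $\exists\mathbb R$.

By [1], it is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution in $[1/2,2]^q$. Replace each range condition by an equation $(x-\frac12)(2-x)=s^2$ with a new variable $s$. All solutions then have norm at most $3q$. Rescale the variables by $3q$ and add one variable that occurs in no equation. The resulting set $\mathcal V$ is nonempty exactly when the original system is solvable. Now apply Theorem 5. ∎

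**Corollary 2.** *Every nonempty compact semialgebraic set is a linear image of the optimal set of $(P_0)$ for some $B$ and some stable Lyapunov transformation. The same holds for stable Stein transformations.*

**Proof.** By the finiteness theorem [3, Theorem 2.7.2], the set has the form $\{x:\max_i\min_jh_{ij}(x)\ge0\}$ with finitely many polynomials $h_{ij}$. Introduce a variable for every intermediate result in this expression.

Sums and products are described by quadratic equations. The relation $t=\max\{a,b\}$ is described by $t-a=\alpha^2$, $t-b=\beta^2$ and $\alpha\beta=0$, and minima are treated in the same way. The final inequality says that the result is a square. All new variables are bounded on the solution set. Rescale and add one variable as in the previous proof. The given set is then a linear image of a nonempty set $\mathcal V$, and Theorem 5 applies. ∎

A perturbation of rank one turns the gap between $r$ and $r+1$ into a large one.

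**Corollary 3.** *For every fixed $\gamma\in(0,1)$, it is $\exists\mathbb R$-hard to approximate the optimal value of $(P_0)$ within a factor $n^{1-\gamma}$ for stable Z-transformations on $\mathbb S^n$.*

**Proof.** Take the Lyapunov instance $(A,B)$ of Theorem 5, and let $n_0$ be its order. Put $t=(2n_0)^{\lceil1/\gamma\rceil}$ and $n=n_0+t$. Pad $J$ with zero rows, and let
$$A'=\operatorname{diag}(A,I_t),\qquad B'=\operatorname{diag}(B,0),\qquad E=\operatorname{diag}(0,I_t).$$
Define the Z-transformation
$$L(X)=L_{A'}(X)-t^{-1}\langle I-JJ^T,X\rangle E.$$
We have $L_{A'}(E)=2E$ and $L(E)=E$, and the two transformations agree modulo the line spanned by $E$. Hence $L$ is stable.

If $v\in\mathcal V$, then $\operatorname{diag}(X(v),0)$ is a solution of $SDLCP(L,B')$ of rank $r$. If $\mathcal V$ is empty, Step 2 shows that every solution has $c=\langle I-JJ^T,X\rangle>0$. Feasibility then implies that the last diagonal block of $X$ is at least $\frac{c}{2t}I_t$, so $\operatorname{rank}X\ge t$. Finally, $t^\gamma>2r$ and $n\le2t$ give $t>rn^{1-\gamma}$. ∎

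The results so far exclude efficient methods under complexity assumptions. For Lyapunov transformations there is also an unconditional description of exact relaxation. Consider
$$(P_\varphi)\qquad\min\ \varphi(X,B)\quad\text{s.t.}\quad X\succeq0,\quad L_A(X)-B\succeq0,$$
where $\varphi$ is jointly continuous and convex in $X$. Trace minimization is one example. Call $\varphi$ *exact* if, for every $B$, the problem $(P_\varphi)$ has a minimizer and each minimizer solves $SDLCP(L_A,B)$.

We use two results of Gowda and Song [10] for stable $L_A$. First, the P-property implies that $XL_A(X)=0$ only for $X=0$. Second, $SDLCP(L_A,B)$ has a unique solution for every $B$ if and only if $A+A^T\succeq0$. A standard invariance of domain argument then gives the following criterion.

**Proposition 4.** *Let $L_A$ be stable. An exact $\varphi$ exists if and only if $A+A^T\succeq0$. In that case the minimizer of $(P_\varphi)$ solves $(P_0)$.*

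**Proof.** If $A+A^T\succeq0$, then $\varphi=\langle X,L_A(X)-B\rangle$ is convex in $X$ and exact. The solution is unique, so it solves $(P_0)$.

Conversely, let $\varphi$ be exact. If $X$ and $X'$ are minimizers, their midpoint is a minimizer and hence a solution. Thus $\langle X+X',Y+Y'\rangle=0$, which gives $(X-X')L_A(X-X')=0$. So the minimizer $X^*(B)$ is unique.

It is also continuous in $B$. Otherwise there are $B_k\to B$ and $\rho>0$ with $\|X^*(B_k)-X^*(B)\|\ge\rho$. The matrices $X_k=X^*(B)+\|B_k-B\|L_A^{-1}(I)$ are feasible for $B_k$ and tend to $X^*(B)$. For large $k$, the segment from $X_k$ to $X^*(B_k)$ contains a point at distance $\rho$ from $X^*(B)$. By convexity its objective value is at most $\varphi(X_k,B_k)$. A limit of such points is a second minimizer for $B$, a contradiction.

Solutions of $SDLCP(L_A,B)$ correspond, through $Z=X-Y$, to solutions of $\Theta(Z)=B$, where $\Theta(Z)=L_A(Z_+)-Z_-$. Hence $X^*$ yields a continuous right inverse $\zeta$ of $\Theta$. The image of $\zeta$ is open by invariance of domain. It is closed because it equals $\{Z:\zeta(\Theta(Z))=Z\}$. So the image is all of $\mathbb S^n$, and $\Theta$ is injective. Solutions are therefore always unique, and $A+A^T\succeq0$. ∎

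## 5 Conclusions

On the orthant, the Z-property yields a least solution, and with it an exact linear relaxation of the sparsest solution problem. On the semidefinite cone this persists for $B\succeq0$. For general $B$, stable Lyapunov and Stein transformations already make finding one solution PPAD-complete and the lowest-rank problem $\exists\mathbb R$-complete. A condition that makes these problems tractable must therefore go beyond the Z-property, stability and the P-property, unless these complexity classes collapse. For stable Lyapunov transformations, the easily checked inequality $A+A^T\succeq0$ is necessary and sufficient for an exact convex objective to exist.

Two questions remain open. Corollary 3 uses a rank-one perturbation of a Lyapunov transformation, and we have not proved the same approximation bound for $L_A$ or $S_A$ themselves. Our constructions also use matrices $B$ with many negative eigenvalues, and the complexity for a bounded number of them is not settled here.
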